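\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Isos}{I_{\mathrm{sos}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\title{A Counting Approach \\ to Sum-of-Squares Certificates \\ for Special Cases of Vizing's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vizing's conjecture bounds the domination number of a Cartesian product
  $G \Box H$ from below by the product of the domination numbers of $G$
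  and~$H$. Gaar, Krenn, Margulies and Wiegele recast it as the existence of
  sum-of-squares certificates modulo an ideal, and gave explicit certificates
  for three families of graphs. We give short, self-contained proofs of these
  results. The value of each certificate depends only on how many vertices of a
  dominating set lie in each copy of $H$, so that verifying it comes down to
  evaluating a univariate polynomial at no more than four integers.

  The same argument yields the certificates of degree at most $j$ that these
  authors conjectured for the case in which $G$ has no edges and $H$ has
  domination number $|V(H)|-j$, for every $j$.
\end{abstract}

\section{Introduction}

A combinatorial inequality can be certified by encoding the objects concerned as
the zeros of an ideal, and writing the difference of the two sides as a sum of
squares modulo that ideal. Gaar, Krenn, Margulies and Wiegele~\cite{GKMW19}
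brought this method to Vizing's conjecture. They sort pairs of graphs by their
orders $n_\cG$, $n_\cH$ and domination numbers $k_\cG$, $k_\cH$, and show that
the conjecture is equivalent to the existence of a certificate for every choice
of these parameters \cite[Theorem~3.7 and Corollary~3.8]{GKMW19}. Their main
results are explicit certificates of degree at most two for
\begin{itemize}
\item $k_\cG=n_\cG-1$, $n_\cH=3$ and $k_\cH=2$ \cite[Theorem~4.6]{GKMW19},
\item $k_\cG=n_\cG$ and $k_\cH=n_\cH-j$ with $j=1$ or $j=2$
  \cite[Theorems~5.1 and~5.2]{GKMW19}.
\end{itemize}
They conjecture that the second pattern continues for all $j$
\cite[Conjecture~5.4]{GKMW19}.

The correctness of these certificates is proved in the journal
version~\cite{GKMW21}, which is the closest earlier work. The proofs there use a
radicality criterion, Hilbert's Nullstellensatz, and a calculus for symmetric
polynomials modulo the ideal; see \cite[Sections~5 and~6]{GKMW21} and the related
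\cite[Section~3.1]{GS24}. The cases $j=3$ and $j=4$ are settled there by
computer, and we know of no proof for general~$j$.

In this paper, we evaluate the squares instead of expanding them. A zero of the
ideal describes a dominating set of $G\Box H$, and the certificates see only the
number $t$ of its vertices in each copy of $H$. When $k_\cG=n_\cG$, the
certificates turn out to be interpolation polynomials of $\pm\sqrt{t-k_\cH}$. In
the remaining family, one copy of $H$ is exceptional and needs one extra square.
This proves the three theorems with their original coefficients, and the
conjecture as well. We need no rules for multiplying or reducing symmetric
polynomials, no theorem from commutative algebra, and no computer. Vizing's
inequality itself is easy for all these families; as in~\cite{GKMW19}, the
subject is the certificates.

The paper is organized in the following way. Section~\ref{sec:back} fixes
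notation and proves the one algebraic fact that we use. Section~\ref{sec:model}
recalls the model and proves the reformulation of the conjecture.
Section~\ref{sec:method} explains the method and applies it to $k_\cG=n_\cG-1$,
and Section~\ref{sec:further} treats $k_\cG=n_\cG$. We close with an outlook in
Section~\ref{sec:conc}.

\section{Background and Definitions}\label{sec:back}

This section collects the notions we need and names the origins of our tools.

\subsection{Notions from Graph Theory}

All graphs are finite, simple and have at least one vertex. A set
$D\subseteq V(G)$ \emph{dominates} $G$ if every vertex outside $D$ has a neighbor
in $D$. The least size of such a set is the \emph{domination number}~$\gamma(G)$.
The \emph{Cartesian product} $G\Box H$ has the vertices $gh\in V(G)\times V(H)$,
two of them being adjacent if they agree in one coordinate and are adjacent in
the other. We call the copy of $H$ on $\{g\}\times V(H)$ the \emph{layer} of~$g$.

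\begin{conjecture}[Vizing~\cite{Viz68}]
  All graphs $G$ and $H$ satisfy $\gamma(G\Box H)\geq\gamma(G)\,\gamma(H)$.
\end{conjecture}

\subsection{Historical Notes}

Clark and Suen~\cite{CS00} proved Vizing's inequality up to a factor $1/2$, and
Steiner~\cite{Ste26} gave the first improvement of this constant. The algebraic
study of the conjecture began with Margulies and Hicks~\cite{MH12}. After
\cite{GKMW19,GKMW21}, Gaar and Siebenhofer~\cite{GS24} investigated certificates
for $k_\cG=k_\cH=1$.

Our ingredients are classical. The construction of sums of squares on a finite
variety by interpolation is due to Parrilo~\cite{Par02}; see also
\cite[Theorem~2.4]{Lau09}. Testing membership in the ideal point by point already
occurs in \cite{GKMW21,GS24}. Reading a symmetric polynomial on $\{0,1\}^n$ as a
univariate polynomial in the number of ones goes back to Minsky and
Papert~\cite{MP69} and is common in work on sums of squares, for instance
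in~\cite{LPWY16,KPW21}. Interpolation at the largest values of this number is
used for knapsack problems in \cite[Section~4.1]{KSZ26}. Our contribution is the
observation that these ideas, applied layer by layer, account for all the
certificates of~\cite{GKMW19}.

\subsection{Notions around Boolean Ideals}

Let $P=\K[y_1,\dots,y_N]$, where $\K$ is any subfield of $\R$ that contains the
coefficients of the polynomials under discussion. An ideal $I\subseteq P$ is
\emph{boolean} if it contains every $y_i^2-y_i$. Its set $\V(I)$ of common zeros
then lies in $\{0,1\}^N$.

\begin{definition}
  Polynomials $s_1,\dots,s_d\in P$ are a \emph{certificate} of $f$ modulo $I$ if
  $f\equiv s_1^2+\dots+s_d^2 \pmod I$. They are an \emph{$\ell$-sos certificate}
  if, in addition, their degrees are at most~$\ell$.
\end{definition}

For $z\in\{0,1\}^N$, put $\delta_z=\prod_{z_i=1}y_i\prod_{z_i=0}(1-y_i)$. On
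$\{0,1\}^N$ this is the indicator function of $z$. The next lemma is well known.

\begin{lemma}\label{lem:boolean}
  Two polynomials that agree on $\V(I)$, for a boolean ideal $I$, are congruent
  modulo $I$.
\end{lemma}

\begin{proof}
  As $(y_i-z_i)\delta_z$ is a multiple of $y_i^2-y_i$, we have
  $f\delta_z\equiv f(z)\delta_z$ for every $f\in P$. If $z\notin\V(I)$, then
  choosing $f\in I$ with $f(z)\neq0$ shows that $\delta_z\in I$. Since
  $\sum_z\delta_z=\prod_i\bigl(y_i+(1-y_i)\bigr)=1$, every $f\in P$ therefore
  satisfies $f\equiv\sum_{z\in\V(I)}f(z)\delta_z$.
\end{proof}

\section{The Sum-of-Squares Model of Vizing's Conjecture}\label{sec:model}

We now recall the model of~\cite{GKMW19}. Fix integers $1\leq k_\cG\leq n_\cG$, a
set $V(\cG)$ of size $n_\cG$ and a subset $D_\cG$ of size $k_\cG$. The class
$\cG$ consists of the graphs on $V(\cG)$ in which $D_\cG$ is a dominating set of
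least size. Define $\cH$ in the same way from $n_\cH$, $k_\cH$, $V(\cH)$ and
$D_\cH$. There is a variable $e_{gg'}$ for each two-element subset of $V(\cG)$, a
variable $e_{hh'}$ for each two-element subset of $V(\cH)$, and a variable
$x_{gh}$ for each $gh\in V(\cG)\times V(\cH)$. Indices $g$, $g'$ always lie in
$V(\cG)$, and $h$, $h'$ in $V(\cH)$.

\begin{definition}[\cite{GKMW19}]
  The ideal $\Isos$ is generated by $y^2-y$ for every variable $y$, by
  \begin{subequations}
  \begin{align}
    &\prod_{g'\in D_\cG}(1-e_{gg'}) &&\text{for $g\notin D_\cG$,}\label{eq:dom}\\
    &\prod_{g'\notin S}\,\sum_{g\in S}e_{gg'}
      &&\text{for $S\subseteq V(\cG)$ with $|S|=k_\cG-1$,}\label{eq:min}\\
    &(1-x_{gh})\prod_{g'\neq g}(1-e_{gg'}x_{g'h})\prod_{h'\neq h}(1-e_{hh'}x_{gh'})
      &&\text{for all $g$ and $h$,}\label{eq:prod}
  \end{align}
  \end{subequations}
  and by the analogues of \eqref{eq:dom} and \eqref{eq:min} for $\cH$. Moreover,
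  $f^*=\sum_{g,h}x_{gh}-k_\cG k_\cH$.
\end{definition}

All certificates below are taken modulo $\Isos$. A $0/1$ assignment of the
variables is the same as a triple $(G,H,D)$, where the $e$-variables give the
edges of $G$ and $H$, and the $x$-variables give a set $D\subseteq V(G\Box H)$.

\begin{lemma}\label{lem:points}
  The points of $\V(\Isos)$ are the triples $(G,H,D)$ such that $G\in\cG$,
  $H\in\cH$ and $D$ dominates $G\Box H$. The value of $f^*$ at such a point is
  $|D|-\gamma(G)\gamma(H)$.
\end{lemma}

\begin{proof}
  The generator \eqref{eq:dom} vanishes exactly if $g$ has a neighbor in $D_\cG$,
  and \eqref{eq:min} vanishes exactly if $S$ does not dominate $G$. Supersets of
  dominating sets dominate, so together these conditions say that $G\in\cG$.
  The same holds for $H$. Finally, \eqref{eq:prod} vanishes exactly if $D$
  contains $gh$ or one of its neighbors. The value of $f^*$ is read off from its
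  definition.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.7 and Corollary~3.8]{GKMW19}}]\label{thm:model}
  For fixed $n_\cG$, $k_\cG$, $n_\cH$ and $k_\cH$, the following are equivalent:
  \begin{enumerate}
  \item[(a)] $\gamma(G\Box H)\geq\gamma(G)\gamma(H)$ for all $G\in\cG$ and $H\in\cH$;
  \item[(b)] $f^*\geq0$ on $\V(\Isos)$;
  \item[(c)] $f^*$ has an $\ell$-sos certificate for some $\ell$.
  \end{enumerate}
  Hence Vizing's conjecture is equivalent to (b), and also to (c), holding for
  all values of the parameters.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:points} shows that (a) and (b) are equivalent, and (c) gives (b)
  by evaluation. Assume (b). For each $z\in\V(\Isos)$ the value $f^*(z)$ is a
  nonnegative integer, and we take that many copies of $\delta_z$. The squares of
  all these polynomials add up to $f^*$ on $\V(\Isos)$, so
  Lemma~\ref{lem:boolean} gives~(c). The last claim holds because every graph
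  belongs to one of the classes after its vertices are renamed.
\end{proof}

This is the interpolation argument of \cite{Par02,GKMW19}, with
Lemma~\ref{lem:boolean} in place of radicality and the Nullstellensatz. The
larger saving comes with the explicit certificates, to which we turn next.

\section{Methodology}\label{sec:method}

\subsection{Count the Vertices in Each Layer}

The certificates of \cite{GKMW19,GKMW21} are linear combinations of the
polynomials
\[
  \sigma_{g,q}=\sum_{\substack{S\subseteq V(\cH)\\|S|=q}}\;\prod_{h\in S}x_{gh}.
\]
By Lemma~\ref{lem:boolean}, it is enough to check a certificate at an arbitrary
point $(G,H,D)$ of $\V(\Isos)$. Let $t_g$ be the number of vertices of $D$ in the
layer of $g$. Then $\sigma_{g,q}$ counts the $q$-element subsets of these
vertices, so at this point
\begin{equation}\label{eq:values}
  \sigma_{g,q}=\binom{t_g}{q}
  \qquad\text{and}\qquad
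  f^*=\sum_g t_g-k_\cG k_\cH.
\end{equation}
No edge leaves the layer of an isolated vertex, so such a layer is dominated from
within. Thus
\begin{equation}\label{eq:isolated}
  k_\cH\leq t_g\leq n_\cH\qquad\text{if $g$ is isolated in $G$.}
\end{equation}

\subsection{Evaluate the Certificate}

We first apply \eqref{eq:values} and \eqref{eq:isolated} to the family in which
$G$ has an edge.

\begin{theorem}[{\cite[Theorem~4.6]{GKMW19}}]\label{thm:edge}
  Let $k_\cG=n_\cG-1\geq1$, $n_\cH=3$ and $k_\cH=2$. Then
  \[
    s_0=\sqrt2\,\Bigl(n_\cG-1-\frac23\sum_g\sigma_{g,1}+\frac13\sum_g\sigma_{g,2}\Bigr)
    \quad\text{and}\quad
    s_g=\frac{\sigma_{g,1}-2\sigma_{g,2}}{3}\quad\text{for $g\in V(\cG)$}
  \]
  form a $2$-sos certificate of $f^*$.
\end{theorem}

\begin{proof}
  Fix a point $(G,H,D)$. In a graph with two distinct edges, we can choose from
  each an end not lying on the other, and the complement of these two vertices
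  dominates. Hence $G$ and $H$ have exactly one edge each. Let $\{a,b\}$ be the
  edge of $G$, with $t_a\leq t_b$. The layers of $a$ and $b$ together make up two
  components of $G\Box H$, a $4$-cycle and a single edge. So $t_a+t_b\geq 2+1$,
  and $t_b\geq2$. With \eqref{eq:isolated}, this gives $t_g\in\{2,3\}$ for all
  $g\neq a$.

  Put $w(t)=(t-2)(t-3)/6=1-\frac23t+\frac13\binom t2$. By \eqref{eq:values},
  \[
    s_0=\sqrt2\,\Bigl(\sum_g w(t_g)-1\Bigr)
    \qquad\text{and}\qquad
    s_g=\frac{t_g(2-t_g)}{3}.
  \]
  For $g\neq a$ we get $w(t_g)=0$ and $s_g^2=t_g-2$. In particular, $s_0$ depends
  only on $t_a$:
  \[
    \begin{array}{c|cccc}
      t_a   & 0 & 1   & 2 & 3\\ \hline
      s_0^2 & 0 & 8/9 & 2 & 2\\
      s_a^2 & 0 & 1/9 & 0 & 1
    \end{array}
  \]
  In each column $s_0^2+s_a^2=t_a$. The sum of all the squares is therefore
  $t_a+\sum_{g\neq a}(t_g-2)$, which is the value of $f^*$.
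\end{proof}

\section{Further Certificates by Interpolation}\label{sec:further}

In this section $k_\cG=n_\cG$, which means that $G$ has no edges. We abbreviate
$n=n_\cH$ and $k=k_\cH$. All remaining certificates of~\cite{GKMW19} are
instances of one criterion.

\begin{lemma}\label{lem:criterion}
  Let $k_\cG=n_\cG$ and $p(t)=\sum_q\alpha_q\binom tq$. The polynomials
  $s_g=\sum_q\alpha_q\sigma_{g,q}$ for $g\in V(\cG)$ form a certificate of $f^*$
  if and only if
  \begin{equation}\label{eq:root}
    p(t)^2=t-k\qquad\text{for $t=k,k+1,\dots,n$.}
  \end{equation}
\end{lemma}

\begin{proof}
  If \eqref{eq:root} holds, then \eqref{eq:values} and \eqref{eq:isolated} give
  $\sum_gs_g^2=\sum_gp(t_g)^2=\sum_g(t_g-k)=f^*$ at every point of $\V(\Isos)$.

  Conversely, take any $H\in\cH$, for example a star together with $k-1$ isolated
  vertices, and let $D=V(\cG)\times T$ with $T\supseteq D_\cH$ of size $t$.
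  Evaluating the certificate at this point gives $n_\cG\,p(t)^2=n_\cG(t-k)$.
\end{proof}

\subsection{The Case \texorpdfstring{$k_\cG=n_\cG$ and $k_\cH=n_\cH-1$}{kG = nG and kH = nH - 1}}

Here the square root is interpolated by a linear function.

\begin{theorem}[{\cite[Theorem~5.1]{GKMW19}}]\label{thm:one}
  Let $k_\cG=n_\cG$ and $k=n-1\geq1$. Then the polynomials $s_g=\sigma_{g,1}-k$
  for $g\in V(\cG)$ form a $1$-sos certificate of $f^*$.
\end{theorem}

\begin{proof}
  The polynomial $p(t)=t-k$ has the values $0$, $1$ at $t=k$, $k+1$, so it
  satisfies~\eqref{eq:root}.
\end{proof}

\subsection{The Case \texorpdfstring{$k_\cG=n_\cG$ and $k_\cH=n_\cH-2$}{kG = nG and kH = nH - 2}}

A third interpolation node explains the appearance of $\sqrt2$ in the next
certificate.

\begin{theorem}[{\cite[Theorem~5.2]{GKMW19}}]\label{thm:two}
  Let $k_\cG=n_\cG$ and $k=n-2\geq1$, and put
  \[
    \alpha=(n-2)\bigl(n+\tfrac12(n-1)\sqrt2\bigr),\qquad
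    \beta=-\bigl((2n-3)+(n-2)\sqrt2\bigr),\qquad
    \gamma=2+\sqrt2.
  \]
  Then the polynomials $s_g=\alpha+\beta\sigma_{g,1}+\gamma\sigma_{g,2}$ for
  $g\in V(\cG)$ form a $2$-sos certificate of~$f^*$.
\end{theorem}

\begin{proof}
  We have $\alpha=k+\gamma\binom{k+1}2$ and $\beta=-1-\gamma k$, and so
  \[
    p(t)=\alpha+\beta t+\gamma\binom t2=\gamma\binom{t-k}{2}-(t-k).
  \]
  Its values at $t=k$, $k+1$, $k+2$ are $0$, $-1$, $\sqrt2$, so it
  satisfies~\eqref{eq:root}.
\end{proof}

\begin{remark}
  It is added in~\cite{GKMW19} that $(\alpha,\beta,\gamma)$ may be any solution of
  the system $R_0=-(n-2)$, $R_1=1$, $R_2=0$, where
  \begin{align*}
    R_0&=\alpha^2+n(n-1)(n-2)\bigl(\beta\gamma+\tfrac14(3n-5)\gamma^2\bigr),\\
    R_1&=\beta^2+2\alpha\beta-(n-1)(n-2)\bigl(3\beta\gamma+(2n-3)\gamma^2\bigr),\\
    R_2&=2\beta^2+2\alpha\gamma+2(3n-4)\beta\gamma+\bigl(1+3(n-1)(n-2)\bigr)\gamma^2.
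  \end{align*}
  Our proof has no need for this system, but it covers this statement too. For
  arbitrary $\alpha$, $\beta$, $\gamma$, comparing coefficients of $t$ shows that
  $p(t)=\alpha+\beta t+\gamma\binom t2$ satisfies
  \[
    p(t)^2=R_0+R_1t+R_2\binom t2
    +\gamma\,(t-n)(t-n+1)(t-n+2)\Bigl(\beta+\frac{\gamma}{4}(t+3n-5)\Bigr).
  \]
  The last term vanishes at $t=n-2$, $n-1$, $n$, so the system is equivalent
  to~\eqref{eq:root}.
\end{remark}

\subsection{The Case \texorpdfstring{$k_\cG=n_\cG$ and $k_\cH=n_\cH-j$}{kG = nG and kH = nH - j}}

The general case takes no more work. The following theorem proves
\cite[Conjecture~5.4]{GKMW19}, with \eqref{eq:root} as the system of equations
that is left unspecified there.

\begin{theorem}\label{thm:general}
  Let $\K=\R$, $k_\cG=n_\cG$ and $k=n-j\geq1$ with $j\geq0$. There are exactly
  $2^j$ vectors $(\alpha_0,\dots,\alpha_j)\in\R^{j+1}$ for which the polynomials
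  $s_g=\sum_{q=0}^j\alpha_q\sigma_{g,q}$ for $g\in V(\cG)$ form a $j$-sos
  certificate of $f^*$.
\end{theorem}

\begin{proof}
  Condition \eqref{eq:root} says that $p(k)=0$ and $p(k+i)=\pm\sqrt i$ for
  $i=1,\dots,j$. Each of the $2^j$ choices of signs is interpolated by exactly one
  polynomial $p$ of degree at most $j$, and $p$ has unique coefficients in the
  basis $\binom t0,\dots,\binom tj$.
\end{proof}

\begin{example}
  For $j=3$, choosing all signs positive gives
  \[
    p(t)=(t-k)+(\sqrt2-2)\binom{t-k}{2}+(\sqrt3-3\sqrt2+3)\binom{t-k}{3},
  \]
  with the values $0$, $1$, $\sqrt2$, $\sqrt3$ at $t=k,\dots,k+3$.
\end{example}

By Theorem~\ref{thm:model}, each of Theorems~\ref{thm:edge}, \ref{thm:one},
\ref{thm:two} and~\ref{thm:general} implies Vizing's inequality for the classes
it concerns.

\section{Conclusions and Outlook}\label{sec:conc}

We verified the certificates of Gaar, Krenn, Margulies and Wiegele by counting
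the vertices of a dominating set in each layer. For $k_\cG=n_\cG$, this
identifies all certificates of the conjectured form as interpolated square roots.

The method works because in these families all layers, or all but one, contain at
least $k_\cH$ vertices of the dominating set. For general parameters this is
false, and we obtain no new case of Vizing's conjecture. A natural next case is
$k_\cG=n_\cG-1$ with arbitrary $\cH$. There both layers of the edge of $G$ may
contain fewer than $k_\cH$ vertices of the dominating set, and one would like to
know the least degree of a certificate.

\end{document}
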